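# A Sharp Order Condition for High-Dimensional Instrumental Variables Regression With More Genes Than Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetical genomics studies may have more gene expressions ($p$) than genetic instruments ($q$), with each gene regulated by only a few ($r$) instruments. Existing theory for two-stage estimation of $s$-sparse causal effects covers this case by assuming a restricted eigenvalue condition. We show that a sparse first stage forces that eigenvalue to vanish as $s$ grows, and we determine what can still be learned. The answer is governed by the exponent $\theta=\log\{(d-1)/(r-1)\}/\log\{(d-1)(r-1)\}$, where $d=rp/q$. For every locally tree-like first stage, whatever its coefficients and degrees, some causal effect cannot be estimated with error of smaller order than $s^{\theta-\epsilon}/\sqrt n$. Random regular first stages attain this exponent, and their minimax $L_t$ error is $s^{\max(1/t,\theta)}/\sqrt n$ up to logarithmic factors. In particular, a tree-like first stage can retain the usual $L_2$ rate of sparse regression up to $p=(r^2-3r+3)q$, and at no larger ratio. Two-stage regularization at its usual penalty level loses a power of $s$ at every ratio $p/q>1$. The optimal rates are attained by a linear program whose instruments are built from nonbacktracking walks in the estimated gene–marker graph.

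## 1. Introduction

A genetical genomics study records a clinical trait, the expression of $p$ genes, and the genotypes at $q$ markers on the same $n$ subjects. The genotypes can serve as instrumental variables (IVs) for finding the genes that act on the trait. The classical order condition says that $p$ causal effects require at least $p$ instruments, and it can easily fail. The mouse obesity data of Lin, Feng, and Li (2015), for example, have 2825 genes and 1250 markers. One hopes that sparsity makes up the shortfall, since only $s$ genes affect the trait. This raises a basic question: how many genes can a given panel of markers support?

Lin, Feng, and Li (2015) introduced two-stage regularization (2SR) for the model in which, in addition, each gene has at most $r$ instruments. Their error bounds allow $p>q$, provided that the matrix of genetically determined expressions has a restricted eigenvalue bounded away from zero. Zhu (2018) gave a related analysis. The bounds of Gautier and Tsybakov (2011) also allow $p>q$ and are stated in terms of sensitivity constants. The inference methods of Gold, Lederer, and Tao (2020) and Belloni, Hansen, and Newey (2022) assume $q\ge p$. Pfister and Peters (2022), Huang, Pfister, and Bowden (2024), and Schur et al. (2026) showed that sparse effects can be identified when $p>q$, with $p$ fixed. To our knowledge, the attainable accuracy with a sparse first stage and $p>q$ has not been determined.

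Work on sparse sensing matrices suggests that the two kinds of sparsity conflict. Such matrices permit recovery in $L_1$ (Berinde et al. 2008) but cannot be restricted isometries in $L_2$ (Nelson and Nguyen 2013). The closest work to ours is that of Guruswami, Manohar, and Mosheiff (2022). For random biregular sign matrices, they constructed approximate null vectors supported on trees, and they located the degrees needed for restricted isometry in $L_t$, $t<2$, up to constant factors. Their results concern one ensemble and worst-case noise, and do not give statistical rates.

In this article, we answer the question for first stages whose gene–marker graph has few short cycles. This class includes the random sparse supports simulated by Lin, Feng, and Li (2015). For $r\ge3$ and $\alpha=p/q>1$, let
$$
\theta=\theta(r,\alpha)=\frac{\log(r\alpha-1)-\log(r-1)}{\log(r\alpha-1)+\log(r-1)}\in(0,1). \tag{1}
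$$
We prove that no such first stage allows a worst-case error of smaller order than $s^{\theta-\epsilon}/\sqrt n$. For regular first stages with coefficients of equal magnitude, we prove that the minimax $L_t$ error is $s^{\max(1/t,\theta)}/\sqrt n$ up to logarithms. Ordinary sparse regression has the exponent $1/t$, and $\theta\le1/t$ is equivalent to
$$
\frac pq\le\frac{1+(r-1)^{(t+1)/(t-1)}}{r}. \tag{2}
$$
This is the order condition for the doubly sparse model. For $t=\infty$ it is the classical condition $p\le q$, and for $t=1$ it is void. For $t=2$ it reads $p\le(r^2-3r+3)q$, so that five instruments per gene allow thirteen genes per marker.

Two features of the results deserve mention. First, the lower bound holds for arbitrary coefficients and arbitrary marker degrees, with the same exponent as in the regular case. It is thus an extremal theorem in the spirit of the weighted Alon–Boppana bound of Srivastava and Trevisan (2018). Second, regressing on the predicted expressions, which is optimal in fixed dimension, is not optimal here. At its usual penalty level, the 2SR Lasso can return zero in the presence of an effect of size $s^{(1+\theta)/2-\epsilon}/\sqrt n$. We construct different instruments that attain the optimal rates in polynomial time.

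Section 2 sets up the model. Section 3 shows that the restricted eigenvalue condition fails and presents the estimator. Section 4 states the main theorems, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Sparse Instrumental Variables Models

We observe $(y,X,Z)$, of dimensions $n\times1$, $n\times p$, and $n\times q$, from the model
$$
y=X\beta_0+\eta,\qquad X=Z\Gamma+E, \tag{3}
$$
where $p\ge q$. The rows of $(E,\eta)$ are independent $N(0,\Sigma)$ vectors, independent of $Z$. Let $\Theta(s)$ be the set of pairs $(\beta_0,\Sigma)$ with $\|\beta_0\|_0\le s$ and all diagonal entries of $\Sigma$ at most one. The confounding between $E$ and $\eta$ is otherwise arbitrary.

For a given $\Gamma$ and a given law of $Z$, define the minimax $L_t$ error by
$$
R_t=\inf\Big\{x:\ \inf_{\hat\beta}\sup_{\Theta(s)}P(\|\hat\beta-\beta_0\|_t>x)\le\tfrac14\Big\}.
$$
Define $R^{(j)}$ in the same way with the loss $|\hat\beta_j-\beta_{0j}|$, so that $R_t\ge R^{(j)}$. The estimators in these definitions may use $\Gamma$, which strengthens our lower bounds. The estimator that we propose does not use it.

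The *graph* of $\Gamma=(\gamma_{ij})$ joins gene $j$ to instrument $i$, written $j\sim i$, when $\gamma_{ij}\ne0$. A walk is *nonbacktracking* if it never uses the same edge twice in succession. A sequence of graphs is *locally tree-like* if, for some fixed $\epsilon>0$, only $o(p)$ genes lie on cycles of length at most $\epsilon\log p$. We refer to two random models.

- In the *independent design*, each gene chooses $r$ instruments uniformly at random, independently of the other genes. This is the support used in the simulations of Lin, Feng, and Li (2015).
- In the *regular design*, the graph is uniform among those in which every gene has degree $r$ and every instrument has degree $d=rp/q$.

For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the largest absolute column sum and row sum. We write $\gamma_j$ and $x_j$ for the columns of $\Gamma$ and $X$, $e_i$ for a coordinate vector, and $|\delta|_{(k)}$ for the $k$th largest absolute entry of $\delta$. Throughout, $r\ge3$ is fixed, $a=r-1$, $1\le s\le p$, and
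$$
\lambda=\sqrt{(\log p)/n}.
$$

## 3. Regularization Methods and Implementation

### 3.1 Failure of the Restricted Eigenvalue Condition

Let $\kappa(Z\Gamma,s)$ be the restricted eigenvalue of Bickel, Ritov, and Tsybakov (2009). We use only the fact that it is at most $\|Z\Gamma\delta\|_2/(\sqrt n\|\delta\|_2)$ for every nonzero $s$-sparse $\delta$. Lin, Feng, and Li (2015) take $\|\Gamma\|_1\le L$, and their $L_1$ error bound is proportional to $\kappa(Z\Gamma,s)^{-2}$. The following result needs no assumption on the graph.

**Proposition 1 (Vanishing restricted eigenvalue).** *Suppose that the columns of $Z$ have norm $\sqrt n$, that $\|\Gamma\|_1\le L$, and that $p\ge2q$. Then $\kappa(Z\Gamma,s)\le CL/\log s$ for all $s\ge2$, where $C$ is an absolute constant.*

Hence, when $p\ge2q$, treating both $L$ and the restricted eigenvalue as constants forces $s$ to be bounded.

### 3.2 Two-Stage Estimation With Nonbacktracking Instruments

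The reduced-form coefficient of instrument $i$ is $\gamma_{ij}\beta_{0j}+\sum_{k\ne j}\gamma_{ik}\beta_{0k}$. Dividing by $\gamma_{ij}$ gives a ratio estimate of $\beta_{0j}$ that is contaminated by the other genes at $i$. We subtract estimates of their effects, obtained from their *other* instruments, and repeat. On a regular tree, each round divides the contamination per gene by $r-1$ and multiplies the variance by $(d-1)/(r-1)$. Balancing the two gives the exponent (1).

Split the sample into two halves. For either half and any $h\in\mathbb R^q$, define weights as in Javanmard and Montanari (2014):
$$
w(h)=\arg\min\{\|w\|_2:\ \|Z^Tw-h\|_\infty\le\mu_0\|h\|_2\}, \tag{4}
$$
with $w(h)=0$ if the constraint is infeasible.

*Stage 1.* On the first half, let $\hat\gamma_{ij}=w(e_i)^Tx_j$ if this exceeds $\mu_1$ in absolute value, and let $\hat\gamma_{ij}=0$ otherwise. Let $r_k$ be the degree of gene $k$ in the graph of $\hat\Gamma$. For each edge $(j,i)$ of this graph, set $h^0_{ji}=0$ and
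$$
h^\ell_{ji}=\frac1{\hat\gamma_{ij}}\Big(e_i-\sum_{k\sim i,\,k\ne j}\ \sum_{i'\sim k,\,i'\ne i}\frac{\hat\gamma_{ik}}{r_k-1}\,h^{\ell-1}_{ki'}\Big). \tag{5}
$$
Let $\mathcal H$ consist of these vectors for $1\le\ell\le\lceil\log_2p\rceil$.

*Stage 2.* On the second half, compute
$$
\hat\beta\in\arg\min\big\{\|\beta\|_1:\ |w(h)^T(y-X\beta)|\le\mu_1\|h\|_2\ \text{ for all }h\in\mathcal H\big\}. \tag{6}
$$

Program (6) is of Dantzig type, like that of Gautier and Tsybakov (2011). The general idea of designing the contrasts in such a program is developed by Juditsky and Nemirovski (2011, 2026). The new ingredient is the family (5).

### 3.3 Implementation and Tuning

We take $\mu_0=A_0\lambda$ and $\mu_1=A_1\lambda$, where $A_0$ and $A_1/A_0$ are sufficiently large constants. When the graph is recovered, $\mathcal H$ has $O(p\log p)$ members. Each requires one quadratic program (4), and (6) is a linear program. The procedure does not use $s$, the loss index $t$, or the covariance of the instruments.

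## 4. Theoretical Properties

We impose the following conditions, where $K\ge1$ is fixed.

(C1) The rows of $Z$ are independent copies of a centered vector $z$ with covariance $\Omega$. They satisfy $\Lambda_{\min}(\Omega)\ge1/K$ and the sub-Gaussian bound $\|u^Tz\|_{\psi_2}\le K\|u\|_2$ for all $u$.

(C2) Each column of $\Gamma$ satisfies $\|\gamma_j\|_0\le r$ and $1/K\le\|\gamma_j\|_1\le K$.

(C3) $s\lambda\le c_0$ for a sufficiently small constant $c_0$.

Condition (C3) corresponds to the restriction $r^2s^2\log(pq)=o(n)$ of Lin, Feng, and Li (2015). Positive constants $c,C,c_0,\dots$ may depend on the parameters declared fixed, but not on $n,p,q,s$. We assume that $p$ exceeds such a constant.

### 4.1 Lower Bounds for General First Stages

**Theorem 1 (Lower bound for all estimators).** *Fix $\alpha>1$ and $0<\vartheta<\theta(r,\alpha)$. There are constants $c,C$ such that the following holds under (C1)–(C3). Let $J$ be a set of at least $\alpha q$ genes such that the subgraph formed by $J$ and the instruments has no cycle of length at most $C\log(2s)$. Then some $j\in J$ satisfies*
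$$
R^{(j)}\ge c\,s^{\vartheta}/\sqrt n.
$$

Because $J$ is arbitrary, the theorem also bounds the number of genes that can be estimated well. Consider a locally tree-like sequence with $s$ a small power of $p$. At most $\alpha q+o(p)$ genes can have $R^{(j)}<cs^\vartheta/\sqrt n$. Taking $\alpha$ close to one shows that only about $q$ effects admit uniformly root-$n$ estimators, even if logarithmic losses are allowed.

The second stage of 2SR minimizes $\|y-Z\tilde\Gamma\beta\|_2^2/(2n)+\sum_jp_\mu(|\beta_j|)$, where $\tilde\Gamma$ is a first-stage estimate and $p_\mu$ is a penalty at level $\mu$. It loses more than Theorem 1 requires.

**Theorem 2 (Suboptimality of 2SR).** *Assume the hypotheses of Theorem 1 and $\|\Omega\|_\infty\le K$. There is a vector $\beta_0$ with*
$$
\|\beta_0\|_0\le s,\qquad\|\beta_0\|_1\le1,\qquad\|\beta_0\|_\infty\ge c\,s^{(1+\vartheta)/2}\lambda
$$
*for which the following holds with probability at least $1-C/p$. For every $\tilde\Gamma$ and every $\mu>C\|\tilde\Gamma\|_1\lambda$, zero is the unique second-stage solution under the $L_1$ penalty, and it is a strict local minimizer under the SCAD and MCP penalties.*

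A large multiple of $\lambda$ is the penalty level prescribed by the existing theory. The conclusion holds even for $\tilde\Gamma=\Gamma$, so a better first stage does not help. The Lasso is known to be suboptimal on specially constructed designs (Pathak and Ma 2024). Here the failure occurs on typical sparse first stages.

### 4.2 Error Bounds for the Proposed Estimator

For the upper bounds we add two conditions, in which $b>a$, $1\le\rho<a$, and $K'$ are fixed. The quantity $W\ge1$ may grow with $p$, and constants do not depend on it.

(C4) Every gene has exactly $r$ instruments, and the nonzero $|\gamma_{ij}|$ are within a factor $\rho$ of one another. For every $g\ge0$, at most $W(ab)^g$ instruments lie within distance $2g+1$ of any gene.

(C5) Every subgraph with $v\le p^{1/8}$ vertices has at most $(1+K'/\log p)v$ edges.

**Proposition 2 (Random designs).** *Let $p/q\to\alpha>1$. With probability tending to one, both random designs are locally tree-like and satisfy (C5) for some $K'$. The growth bound in (C4) holds with $b=d-1$ and $W=C$ in the regular design. In the independent design it holds, with probability tending to one, for any fixed $b>r\alpha$ and $W=C\log p$.*

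**Theorem 3 (Estimation loss of $\hat\beta$).** *Let $\bar\theta=\log(\rho^2b/a)/\log(ab)$ and $\bar\lambda=\sqrt W\lambda$. Assume (C1), (C2), (C4), and (C5), and suppose that $s\bar\lambda\le c_0$ and $s\le p^{c_0}$. For every parameter in $\Theta(s)$, with probability at least $1-C/p$, the estimator (6) satisfies*
$$
\|\hat\beta-\beta_0\|_1\le Cs\bar\lambda,\qquad|\hat\beta-\beta_0|_{(k)}\le C(s/k)^{\bar\theta}\bar\lambda\quad(1\le k\le s). \tag{7}
$$
*Consequently, for each fixed $t\in[1,\infty]$,*
$$
\|\hat\beta-\beta_0\|_t\le Cs^{\max(1/t,\bar\theta)}\bar\lambda,
$$
*with an additional factor $(\log2s)^{1/t}$ when $t\bar\theta=1$.*

Thresholding $\hat\beta$ at $Cs^{\bar\theta}\bar\lambda$ therefore selects no null gene and finds every effect larger than twice that level. No irrepresentability condition is needed.

As an illustration, take the strong-instrument first stage simulated by Lin, Feng, and Li (2015), in which $r=5$ and $\rho=4/3$, at the ratio $p/q=2.26$ of their data. Then $\theta>0.25$, and we may take $\bar\theta<0.43$. Our estimator has $L_2$ error $O(s^{1/2}n^{-1/2}\log p)$, whereas the worst-case error of the 2SR Lasso in Theorem 2 is at least $cs^{0.62}\lambda$.

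### 4.3 Minimax Rates and the Order Condition

In the regular design with $\rho=1$, we have $\bar\theta=\theta$, and the exponents in the upper and lower bounds coincide.

**Theorem 4 (Minimax rates).** *Fix integers $d>r$ and $t\in[1,\infty]$, and let $\theta=\theta(r,d/r)$. With probability tending to one, the regular design has the following property. If the nonzero entries of $\Gamma$ have equal magnitude and arbitrary signs, (C1)–(C3) hold, and $s\le p^{c_0}$, then*
$$
c\Big(s^{1/t}\lambda+\frac{s^\theta}{\sqrt{n\log2s}}\Big)\le R_t\le C\big(s^{1/t}+s^\theta\big)\lambda.
$$
*The upper bound carries an additional factor $(\log2s)^{1/t}$ when $t\theta=1$, and it is attained by (6).*

When (2) holds strictly, this gives $R_t\asymp s^{1/t}\lambda$ with no logarithmic gap. Our last theorem states that, for the $L_2$ loss, no choice of coefficients or degrees moves the threshold.

**Theorem 5 (Sharp order condition).** *Let $p/q\to\alpha>1$ and $s=\lfloor p^\zeta\rfloor$, and assume (C1) and (C3). The following statements hold for all sufficiently small fixed $\zeta>0$ and all large $p$.*

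*(a) If $\alpha>r^2-3r+3$, then any given locally tree-like sequence satisfying (C2) has $R_2\ge s^{1/2+c}\lambda$. The admissible range of $\zeta$ may depend on the sequence.*

*(b) If $p\le(r^2-3r+3)q$, then there is a locally tree-like sequence satisfying (C2) on which $\|\hat\beta-\beta_0\|_2\le C\sqrt{s\log s}\,\lambda$ with probability tending to one, uniformly over $\Theta(s)$.*

## 5. Discussion

Sparsity of the causal effects relaxes the order condition by an amount that depends on the loss and on the number of instruments per gene. It gives essentially no relief for uniform root-$n$ estimation of individual effects. For overall $L_2$ accuracy it allows about $r^2$ genes per marker, but 2SR at its usual penalty level does not realize this gain.

The results have several limits. They concern the worst case over the positions of the causal genes, and 2SR may do well for favorable positions. Theorem 2 does not cover smaller penalties or global minimizers of concave criteria. We keep $r$ fixed and $s$ below a small power of $p$, and a logarithmic gap remains when $t\theta\ge1$. For unequal coefficients or degrees we only bracket the exponent between $\theta$ and $\bar\theta$. Finally, Theorem 1 requires few short cycles. Whether a graph with many short cycles can beat the exponent (1) remains open.

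## Appendix: Proofs

We repeatedly use the following consequence of (C1) and Bernstein's inequality: for each fixed $u$,
$$
P(\|Zu\|_2>C\sqrt n\|u\|_2)\le e^{-n}. \tag{A.1}
$$
By (C3), $e^{-n}\le p^{-5}$.

### A.1 Proof of Proposition 1

Divide the entries of each row of $\Gamma$ into consecutive groups, closing a group once its absolute sum exceeds $4L$. Make each group a row of a new matrix $\Gamma'$, and repeat the columns of $Z$ accordingly, so that $Z\Gamma=Z'\Gamma'$. The number of rows is $q'\le q+p/4\le3p/4$, and $\|\Gamma'\|_\infty\le5L$. Thus $H=\Gamma'^T\Gamma'/(5L^2)$ has $\|H\|_1\le1$, spectrum in $[0,1]$, and a null space of dimension at least $p/4$.

For odd $m$, define the polynomial $Q$ by $Q(\sin^2x)=\sin(mx)/(m\sin x)$. Then $Q(0)=1$, and $uQ(u)^2\le m^{-2}$ on $[0,1]$. By the Chebyshev recursion, the absolute coefficients of $Q$ sum to at most $3^m$. The vectors $\delta^j=Q(H)e_j$ therefore satisfy $\|\delta^j\|_1\le3^m$, $\sum_j\|\delta^j\|_2^2\ge p/4$, and
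$$
\sum_j\|Z\Gamma\delta^j\|_2^2\le\|Z'\|_F^2\,\|\Gamma'Q(H)\|_{\rm op}^2\le5nq'L^2/m^2\le4npL^2/m^2.
$$

We now use Maurey's sampling argument. For $\delta^j\ne0$, let $\tilde\delta^j$ be the average of $s$ independent vectors, each equal to $\|\delta^j\|_1\operatorname{sgn}(\delta^j_k)e_k$ with probability $|\delta^j_k|/\|\delta^j\|_1$. This vector is $s$-sparse and has mean $\delta^j$. Hence $E\|\tilde\delta^j\|_2^2\ge\|\delta^j\|_2^2$. Since $\|Z\gamma_k\|_2\le\sqrt nL$, we also have
$$
E\|Z\Gamma\tilde\delta^j\|_2^2\le\|Z\Gamma\delta^j\|_2^2+nL^29^m/s.
$$
Summing over $j$ gives $\kappa(Z\Gamma,s)^2\le4L^2(4/m^2+9^m/s)$. Take the largest odd $m$ with $9^m\le\sqrt s$. If there is none, use the trivial bound $\kappa(Z\Gamma,s)\le L$. ∎

### A.2 Proof of Theorem 1

The proof uses three lemmas. Lemma A.1 is the inequality that makes equal coefficients extremal. Lemma A.2 constructs an approximate null vector for an arbitrary first stage. Lemma A.3 turns such a vector into a statistical lower bound. Put
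$$
\sigma=\frac{1-\vartheta}{1+\vartheta}\in(0,1),\qquad\psi(u)=\frac{u^{1/\sigma}}{u^{1/\sigma}+(1-u)^{1/\sigma}}.
$$

**Lemma A.1.** *If $u_1,\dots,u_r\ge0$ sum to one, then $\sum_i\psi(u_i)\ge r\psi(1/r)$.*

*Proof.* With $x=\log\{u/(1-u)\}$, we have $\psi'(u)=\sigma^{-1}\cosh^2(x/2)/\cosh^2\{x/(2\sigma)\}$, which decreases in $|x|$. Thus $\psi$ is convex on $[0,1/2]$, and Jensen's inequality settles the case in which all $u_i\le1/2$.

Suppose instead that $u_1=1-u>1/2$. By convexity and $\psi(1-u)=1-\psi(u)$, the sum is at least $1-\psi(u)+a\psi(u/a)$. This has derivative $\psi'(u/a)-\psi'(u)\le0$ on $[0,1/2]$. It is therefore at least $\psi(1/2)+a\psi\{1/(2a)\}$, to which the first case applies. ∎

**Lemma A.2.** *Assume (C2) and let $0<\tau\le1/2$. Suppose that $|J|\ge\alpha q$ and that the subgraph on $J$ has no cycle of length at most $C\log(1/\tau)$. Then there are $j\in J$ and $\delta\in\mathbb R^p$ with $\delta_j=1$ such that*
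$$
\|\delta\|_0\le C\tau^{-1-\sigma},\quad\|\delta\|_1\le C\tau^{-\sigma},\quad\|\Gamma\delta\|_\infty\le\tau,\quad\|\Gamma\delta\|_2^2\le C\tau^{1-\sigma}.
$$

*Proof.* The inequality $\vartheta<\theta(r,\alpha)$ is equivalent to $a^{1/\sigma}<r\alpha-1$, that is, to $r\psi(1/r)>1/\alpha$. Choose constants $\Lambda>1$, $\epsilon>0$, and an integer $D$ such that
$$
r\psi(1/r)/\Lambda-r\epsilon>1/\alpha+r/D. \tag{A.2}
$$

*Step 1: Bounding the degrees.* Delete the genes outside $J$ and the resulting isolated instruments. Split each instrument into as few copies of degree at most $D$ as possible, distributing its edges among them. The new graph has
$$
q'\le q+r|J|/D\le|J|(1/\alpha+r/D) \tag{A.3}
$$
instruments. Its nonbacktracking walks are also nonbacktracking in the original graph. We work in the new graph until the last step.

*Step 2: A fixed point.* We attach to each edge a nonlinear conductance; for such recursions on trees, see Pemantle and Peres (2010). Let $\chi_0\in(0,1)$, to be chosen later. Given numbers $\chi_{ki}\in[\chi_0,1]$ on the edges, define
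$$
P_{ki}=|\gamma_{ik}|^{1+\sigma}\chi_{ki}^{-\sigma},\qquad P_k=\sum_{i\sim k}P_{ki},\qquad u_{ki}=P_{ki}/P_k.
$$
If gene $k$ has degree one, put $m_{ki}=1$. Otherwise put
$$
m_{ki}=\Big(\frac{|\gamma_{ik}|^{1+\sigma}}{P_k-P_{ki}}\Big)^{1/\sigma}=\chi_{ki}\Big(\frac{u_{ki}}{1-u_{ki}}\Big)^{1/\sigma}. \tag{A.4}
$$
Let $F_{ki}=\sum_{k'\sim i,\,k'\ne k}m_{k'i}$. These quantities are continuous in $\chi$. By Brouwer's theorem, we can choose $\chi$ so that on every edge
$$
\chi_{ki}=\max\{\chi_0,\min(F_{ki}/\Lambda,1)\}. \tag{A.5}
$$

*Step 3: Choice of the root.* We claim that some gene $j$ has $P_j\le P_*$, where $P_*$ is a constant that does not depend on $\chi_0$. Suppose that $P_k>P_*$ for all $k$. Put $\pi_{ki}=m_{ki}/(m_{ki}+F_{ki})$, so that $\sum_{k\sim i}\pi_{ki}=1$ for each instrument. For $P_*$ large enough, every edge satisfies
$$
\pi_{ki}\ge\psi(u_{ki})/\Lambda-\epsilon. \tag{A.6}
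$$
To see this, note from (A.5) that $\chi_{ki}<1$ implies $F_{ki}\le\Lambda\chi_{ki}$, and consider three cases.

- If $\chi_{ki}=1$, then $u_{ki}\le K^2/P_*$, and hence $\psi(u_{ki})\le\epsilon$.
- If $\chi_{ki}<1$ and $k$ has degree at least two, then (A.4) gives $\pi_{ki}\ge m_{ki}/(m_{ki}+\Lambda\chi_{ki})\ge\psi(u_{ki})/\Lambda$.
- If $\chi_{ki}<1$ and $k$ has degree one, then $\chi_{ki}^\sigma\le K^2/P_*$, and hence $\pi_{ki}\ge1/(1+\Lambda\chi_{ki})\ge1-\epsilon$.

Sum (A.6) over all edges and apply Lemma A.1 at each gene, padding with zeros when the degree is below $r$. This gives $q'\ge|J|\{r\psi(1/r)/\Lambda-r\epsilon\}$, which contradicts (A.2) and (A.3).

*Step 4: Successive cancellation.* Choose $\chi_0$ with $\chi_0^\sigma<\tau^{1+\sigma}/P_*$. We construct $\delta$ on the tree of nonbacktracking walks from the root $j$. Set $\delta_j=1$, and let generation zero consist of the edges at $j$. An edge $(k,i)$ in a generation has *load* $v=\gamma_{ik}\delta_k$ and *potential*
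$$
|v|^{1+\sigma}\chi_{ki}^{-\sigma}=|\delta_k|^{1+\sigma}P_{ki}.
$$
Call the edge *active* if $|v|\ge\tau$. At an active edge, cancel the load by setting
$$
\delta_{k'}=-\frac{v\,m_{k'i}}{\gamma_{ik'}F_{ki}}\qquad(k'\sim i,\ k'\ne k),
$$
and place the other edges of these genes $k'$ in the next generation.

We show by induction that the construction is well defined and that generation $g$ has total potential at most $P_*\Lambda^{-\sigma g}$. Step 3 gives the bound for $g=0$. An active edge with potential at most $P_*$ has $\chi_{ki}>\chi_0$, and so $F_{ki}\ge\Lambda\chi_{ki}>0$ by (A.5). By (A.4), its offspring have total potential
$$
\sum_{k'}|\delta_{k'}|^{1+\sigma}(P_{k'}-P_{k'i})\le\frac{|v|^{1+\sigma}}{F_{ki}^{1+\sigma}}\sum_{k'}m_{k'i}=\frac{|v|^{1+\sigma}}{F_{ki}^{\sigma}}\le\Lambda^{-\sigma}|v|^{1+\sigma}\chi_{ki}^{-\sigma},
$$
where genes of degree one contribute zero on the left. This completes the induction.

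Since $\chi_{ki}\le1$, the loads of all generations satisfy $\sum|v|^{1+\sigma}\le C$, and the construction stops after $O(\log(1/\tau))$ generations. By the assumption on cycles, distinct vertices of the resulting tree are distinct vertices of the original graph. Thus $\delta$ defines a vector in $\mathbb R^p$, and the nonzero entries of $\Gamma\delta$ are the inactive loads. Both bounds on $\Gamma\delta$ follow.

There are at most $C\tau^{-1-\sigma}$ active edges, and each adds at most $D$ genes. This bounds $\|\delta\|_0$. The active loads have absolute sum at most $C\tau^{-\sigma}$. So do the inactive loads, since there are at most $r\|\delta\|_0$ of them. Every nonzero product $\gamma_{ik}\delta_k$ is either a load or a share of a canceled load. Hence $\|\delta\|_1\le K\sum_{i,k}|\gamma_{ik}\delta_k|\le2K\sum|v|\le C\tau^{-\sigma}$. ∎

We will apply Lemma A.2 with a vector that may have about $s^2$ nonzero entries, so it cannot itself serve as an alternative hypothesis. The next lemma replaces it by sparse random vectors, using the moment-matching method of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).

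**Lemma A.3.** *Under (C1)–(C3), if $\|\delta\|_1\le s$ and $\|\Gamma\delta\|_2\le1$, then $R^{(j)}\ge c|\delta_j|/\sqrt{n\log2s}$.*

*Proof.* Let $E$ and $\omega\in\mathbb R^n$ have independent standard normal entries, and put $\eta=\omega/2-E\beta_0$. The variance constraint holds whenever $\|\beta_0\|_2\le1/2$. In this submodel,
$$
y=Z\Gamma\beta_0+\omega/2. \tag{A.7}
$$
Given $Z$, the matrix $X$ is independent of $y$ and its law does not involve $\beta_0$. It may therefore be ignored.

Let $M=\lceil\log_22s\rceil$ and $B=\sqrt M/4$, and replace $\delta$ by $\delta/(100\sqrt M)$. Bernstein's inequality for polynomials states that $|Q'(0)|\le(M/B)\max_{[-B,B]}|Q|$ when $\deg Q\le M$. By the Hahn–Banach theorem, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-B,B]$, of total variation at most $4\sqrt M$, with $\int Q\,d\nu=Q'(0)$ for all such $Q$. In particular, $\nu_+$ and $\nu_-$ have the same mass, which is at most $2\sqrt M$.

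Let $\varphi$ be the standard normal density. In the Hermite expansion of $(\nu*\varphi+\varphi')/\varphi$, all terms of degree at most $M$ vanish. Since $B^{2l}/l!\le4^{-l}$ for $l>M$, the Cauchy–Schwarz inequality gives
$$
\|\nu*\varphi+\varphi'\|_{L_1}\le4\sqrt M\Big(\sum_{l>M}B^{2l}/l!\Big)^{1/2}\le4\sqrt M\,2^{-M}.
$$
Let $U^\pm$ be independent compound Poisson processes with jump measures $\nu_\pm$, and let $G$ be an independent standard normal variable. For $0\le u\le x$, consider the density of $U^+_u+U^-_{x-u}+(x-u)+G$. Its derivative in $u$ is the convolution of $\nu*\varphi+\varphi'$ with a probability measure. Integrating over $u$ yields the total variation bound
$$
d_{\rm TV}(U_x^++G,\ x+U_x^-+G)\le2x\sqrt M\,2^{-M}. \tag{A.8}
$$

Define random vectors $\xi^\pm$ with independent coordinates by $\xi_j^+=\delta_j$, $\xi_j^-=0$, and $\xi_k^\pm\sim\operatorname{sgn}(\delta_k)U^\pm_{|\delta_k|}$ for $k\ne j$. Our two priors are the laws of $\beta_0=c_1\xi^\pm/\sqrt n$. The expected total number of jumps is at most $2\sqrt M\|\delta\|_1\le s/50$. With probability at least $0.98$, there are fewer than $s$ jumps. In that case $\|\beta_0\|_0\le s$ and $\|\beta_0\|_1\le Cs\lambda\le1/2$, so the parameter lies in $\Theta(s)$.

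We have $2y=A\xi^\pm+\omega$ with $A=2c_1Z\Gamma/\sqrt n$. For small $c_1$, (A.1) shows that with probability at least $0.99$, all columns $A_k$ have norm at most one and $\|A\delta\|_2\le0.01$. Condition on such a $Z$. For each $k$, the noise $\omega$ has the law of $\operatorname{sgn}(\delta_k)A_kG$ plus an independent Gaussian vector. We may therefore apply (A.8) one coordinate at a time, obtaining
$$
d_{\rm TV}\big(A\xi^++\omega,\ A(\delta+\xi^-)+\omega\big)\le2\sqrt M\,2^{-M}\|\delta\|_1\le0.01.
$$
Removing the shift $A\delta$ costs at most another $0.01$. Unconditionally, the two mixture laws of the data are thus within $0.03$ in total variation. Every test between them errs with probability at least $0.48$ under one prior, and hence with probability at least $0.46$ at some point of $\Theta(s)$. The values of $\beta_{0j}$ under the two priors differ by $c_1|\delta_j|/\sqrt n$, which proves the lemma. ∎

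*Proof of Theorem 1.* Apply Lemma A.2 with $\tau=(2s)^{-(1+\vartheta)}$. This gives $\delta_j=1$, $\|\delta\|_1\le Cs^{1-\vartheta}$, and $\|\Gamma\delta\|_2\le Cs^{-\vartheta}$. Lemma A.3, applied to $cs^\vartheta\delta$, yields $R^{(j)}\ge cs^\vartheta/\sqrt{n\log2s}$. Running this argument with a slightly larger $\vartheta$ absorbs the logarithm. ∎

### A.3 Proof of Theorem 2

If $s$ is below a constant, take $\beta_0=\lambda e_1$. Otherwise apply Lemma A.2 with $\tau=(C/s)^{1/(1+\sigma)}$, so that $\|\delta\|_0\le s$, and take $\beta_0=\lambda\delta/\tau$. Since $1/(1+\sigma)=(1+\vartheta)/2$, in both cases
$$
\|\beta_0\|_\infty\ge cs^{(1+\vartheta)/2}\lambda,\qquad\|\beta_0\|_1\le Cs\lambda\le1,\qquad\|\Gamma\beta_0\|_\infty\le K\lambda.
$$
The entries of $y$ have bounded sub-Gaussian norm, and $E(Z^Ty/n)=\Omega\Gamma\beta_0$ has entries at most $K^2\lambda$ in magnitude. By Bernstein's inequality, $\|Z^Ty\|_\infty/n\le C\lambda$ with probability at least $1-C/p$.

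On this event, moving from zero to $\beta$ lowers the least squares term by at most $C\lambda\|\tilde\Gamma\|_1\|\beta\|_1$. The $L_1$ penalty rises by $\mu\|\beta\|_1$, which is larger. The SCAD and MCP penalties rise by $\{1+o(1)\}\mu\|\beta\|_1$ as $\beta\to0$. ∎

### A.4 Proof of Theorem 3

Lemma A.4 controls the sampling error. Lemma A.5 shows that any $k$ genes have at least $k/2$ disjoint branches. A large error at each of these genes must then be offset separately in every branch, which limits the number of large errors.

**Lemma A.4.** *Assume (C1)–(C3), and fix a set of at most $p^3$ vectors $h$. On either half of the sample, with probability at least $1-C/p$, all of them satisfy*
$$
|w(h)^T\eta|\le\mu_1\|h\|_2,\qquad\|X^Tw(h)-\Gamma^Th\|_\infty\le\mu_1\|h\|_2.
$$

*Proof.* Let $n_0$ be the size of the half sample, and put $w^*=Z\Omega^{-1}h/n_0$. Each entry of $Z^Tw^*-h$ is an average of independent centered variables with subexponential norm at most $C\|h\|_2$. By Bernstein's inequality, (A.1), and a union bound, $w^*$ is feasible in (4) and has norm at most $C\|h\|_2/\sqrt n$, simultaneously for all $h$. The same norm bound then holds for $w(h)$, which depends only on $Z$ and $h$.

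Gaussian tail bounds now give $|w(h)^T\eta|+\|E^Tw(h)\|_\infty\le C\lambda\|h\|_2$ with the required probability. Finally,
$$
X^Tw(h)-\Gamma^Th=\Gamma^T\{Z^Tw(h)-h\}+E^Tw(h),
$$
and the entries of the first term are at most $K\mu_0\|h\|_2$ in magnitude. ∎

**Lemma A.5.** *Let $J$ be a set of $k$ genes of degree $r\ge3$, and let $\ell\ge1$. Suppose that every subgraph with $v\le5r\ell k$ vertices has at most $\{1+1/(20r\ell)\}v$ edges. Then there are at least $k/2$ edges at $J$ such that the nonbacktracking walks of lengths $1,\dots,2\ell$ that leave $J$ through these edges all have different endpoints.*

*Proof.* Call an edge $(j,i)$ with $j\in J$ *bad* if some nonbacktracking walk of length at most $4\ell$ that begins $j,i$ ends in $J$ or at a vertex that it has already visited. Choose one such walk for each bad edge. Let the union of these walks and $J$ have $v$ vertices and $e$ edges. Then $v\le k+4\ell rk\le5r\ell k$.

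Each vertex of the union outside $J$ is interior to one of the walks, so it has degree at least two. If $n_B$ edges are bad, counting degrees gives $2e\ge n_B+2(v-k)$. Hence
$$
n_B\le2k+2(e-v)\le5k/2.
$$
At least $rk-5k/2\ge k/2$ edges at $J$ are therefore not bad.

Suppose that two different walks of the stated kind, both starting with edges that are not bad, share an endpoint. Choose such a pair of minimal total length. If their last edges differ, following one walk and reversing the other gives a nonbacktracking walk of length at most $4\ell$ that ends in $J$. This is impossible. If their last edges agree, delete that edge from both. The result is either a shorter such pair or a nontrivial walk that ends in $J$, which is again impossible. ∎

*Proof of Theorem 3.* Apply Lemma A.4 to $e_1,\dots,e_q$ on the first half. The nonzero entries of $\Gamma$ are bounded away from zero by (C2) and (C4). Thus $\hat\Gamma$ has the same graph as $\Gamma$, and $|\hat\gamma_{ij}-\gamma_{ij}|\le\mu_1$. The magnitudes of its nonzero entries are within a factor $\rho(1+C\lambda)$ of one another.

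Condition on the first half, and apply Lemma A.4 to $\mathcal H$ on the second. Then $\beta_0$ is feasible in (6). Put $\delta=\hat\beta-\beta_0$ and $N=\|\delta\|_1$. Since $\|\hat\beta\|_1\le\|\beta_0\|_1$,
$$
N\le2\sum_{k\le s}|\delta|_{(k)}. \tag{A.9}
$$
Feasibility of both vectors gives $|w(h)^TX\delta|\le2\mu_1\|h\|_2$. Together with Lemma A.4 and $\|\hat\gamma_j-\gamma_j\|_2\le\sqrt r\mu_1$, this yields
$$
|h^T\hat\Gamma\delta|\le C\lambda(1+N)\|h\|_2\qquad(h\in\mathcal H). \tag{A.10}
$$

Let $f^\ell_{ji}=e_j-\hat\Gamma^Th^\ell_{ji}$. By (5), $f^0_{ji}=e_j$ and
$$
f^\ell_{ji}=-\sum_{k\sim i,\,k\ne j}\ \sum_{i'\sim k,\,i'\ne i}\frac{\hat\gamma_{ik}}{a\hat\gamma_{ij}}\,f^{\ell-1}_{ki'}.
$$
Suppose that $\ell\lambda\le1$, so that $(1+C\lambda)^\ell\le C'$, and unfold the two recursions along the nonbacktracking walks that begin $j,i$. The vector $f^\ell_{ji}$ has one term for each walk of length $2\ell$, located at its endpoint, with magnitude at most $C(\rho/a)^\ell$. The vector $h^\ell_{ji}$ has one term for each walk of length $2g+1$ with $g<\ell$, with magnitude at most $C(\rho/a)^g$. If all these endpoints are different, (C4) and $b>a$ give
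$$
\|f^\ell_{ji}\|_\infty\le C(\rho/a)^\ell,\qquad\|h^\ell_{ji}\|_2^2\le CW(\rho^2b/a)^\ell. \tag{A.11}
$$

Let $B\ge1$ be a constant to be chosen, and fix $k\le s$. Put $m=Bs/k$, and let $\ell$ be the least positive integer with $(ab)^{\ell/2}\ge m$. The two bounds in (A.11) are then at most $Cm^{\bar\theta-1}$ and $CWm^{2\bar\theta}$. If $c_0$ is small and $p$ is large, depending on $B$, then $\ell\lambda\le1$, $\ell\le\log_2p$, and (C5) implies the hypothesis of Lemma A.5.

Apply that lemma to the $k$ genes with the largest $|\delta_j|$. The resulting vectors $f^\ell_{ji}$ satisfy (A.11) and have disjoint supports. There are at least $k/2$ of them, so $\delta$ has $L_1$ norm at most $2N/k$ on one of these supports. For the corresponding edge, $\delta_j=(h^\ell_{ji})^T\hat\Gamma\delta+(f^\ell_{ji})^T\delta$. Hence (A.10) gives
$$
|\delta|_{(k)}\le|\delta_j|\le C\Big(\frac{Bs}k\Big)^{\bar\theta}\Big\{\bar\lambda(1+N)+\frac N{Bs}\Big\}, \tag{A.12}
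$$
where $C$ does not depend on $B$.

Since $\rho<a$, we have $\bar\theta<1$. Summing (A.12) over $k\le s$ and using (A.9), we obtain
$$
N\le C_1B^{\bar\theta}s\bar\lambda(1+N)+C_1B^{\bar\theta-1}N.
$$
Choose $B$ so that $C_1B^{\bar\theta-1}\le1/4$, and then $c_0$ so that $C_1B^{\bar\theta}c_0\le1/4$. It follows that $N\le Cs\bar\lambda$. Substituting this in (A.12) proves (7). The $L_t$ bound follows by summing (7) over $k\le s$ and using $\sum_{k>s}|\delta|_{(k)}^t\le N(N/s)^{t-1}$. For $t=\infty$, take $k=1$. ∎

### A.5 Proof of Proposition 2

In both designs, any specified $e\le p^{1/2}$ edges are all present with probability at most $(C/p)^e$. In the independent design, the probability is at most $(r/q)^e$. In the configuration model for the regular design, it is at most $\{rd/(rp-e)\}^e$, and that model produces a simple graph with probability bounded away from zero (Wormald 1999).

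The expected number of vertices on cycles of length at most $\epsilon\log p$ is therefore at most $\sum_{v\le\epsilon\log p}(2p)^v(C/p)^v$. This is at most $p^{1/4}$ for small $\epsilon$, which proves that the designs are locally tree-like.

If (C5) fails, some connected subgraph with $v\le p^{1/8}$ vertices has at least $v+x$ edges, where $x=\lfloor K'v/\log p\rfloor+1$. It contains a spanning tree and $x+1$ further edges. The probability of this is at most
$$
\binom{2p}vv^{v-2}v^{2(x+1)}(C/p)^{v+x}\le C_1^vp^{-x/2}\le p^{-1/4}\big(C_1e^{-K'/4}\big)^v.
$$
For large $K'$, the sum over $v$ tends to zero.

The growth bound is immediate in the regular design. In the independent design, explore the graph outward from a fixed gene. Let $N_g$ be the number of instruments at distance $2g+1$, and let $T_g=N_0+\dots+N_g$. Given the exploration so far, the undiscovered genes meet the instruments at distance $2g+1$ independently, each with probability at most $rN_g/(q-T_g)$. Each gene that does so adds at most $a$ new instruments.

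Fix a small $\epsilon>0$. Since $b>r\alpha$, Chernoff's bound shows that while $T_g\le\epsilon q$, we have $N_{g+1}\le abN_g+C\log p$ except with probability $p^{-3}$. Thus $T_g\le C(ab)^g\log p$ up to and including the first $g$ with $T_g>\epsilon q$. Afterwards the bound holds with $C/\epsilon$ in place of $C$, because $T_g\le q$. A union bound over the $p$ genes and at most $p$ steps completes the proof. ∎

### A.6 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* The upper bound follows from Proposition 2 and Theorem 3 with $b=d-1$ and $\rho=1$.

For the first term of the lower bound, use the submodel (A.7). By the sparse Varshamov–Gilbert bound (Rigollet and Hütter 2023), there are at least $\exp(cs\log p)$ binary vectors of weight $s$ with pairwise Hamming distance at least $s/2$. Multiply them by $c_1\lambda$. Their pairwise $L_t$ distances are then at least $c_1\lambda(s/2)^{1/t}$. Since $\|\Gamma\|_{\rm op}^2\le\|\Gamma\|_1\|\Gamma\|_\infty\le C$, the pairwise Kullback–Leibler divergences are at most $Cc_1^2s\log p$. For small $c_1$, Fano's inequality gives $R_t\ge cs^{1/t}\lambda$.

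For the second term, let $\ell$ be the least positive integer with $(ab)^{\ell/2}\ge s$. The degrees are bounded and $s\le p^{c_0}$. By the cycle count in Section A.5, with probability tending to one some gene $j$ has a neighborhood of radius $2\ell+1$ that is a tree. On it we use the tree vector of Guruswami, Manohar, and Mosheiff (2022). That is, let $|\delta_k|=b^{-g}$ for the genes at distance $2g\le2\ell$ from $j$, with signs chosen so that $\Gamma\delta$ vanishes at all interior instruments. Then
$$
\|\delta\|_1\le Ca^\ell\le Cs^{1-\theta},\qquad\|\Gamma\delta\|_2\le C(a/b)^{\ell/2}\le Cs^{-\theta}.
$$
Lemma A.3, applied to $cs^\theta\delta$, completes the proof. ∎

*Proof of Theorem 5.* The function $\theta(r,\cdot)$ is strictly increasing and equals $1/2$ at $\alpha_*=r^2-3r+3$.

For (a), choose $\alpha'\in(\alpha_*,\alpha)$ and $\vartheta\in(1/2,\theta(r,\alpha'))$. For small $\zeta$, the genes that lie on no short cycle form a set to which Theorem 1 applies with $\alpha'$ in place of $\alpha$. Hence $R_2\ge cs^\vartheta/\sqrt n$. The claim follows because $\log p\asymp\log s$.

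For (b), take a regular graph with $\alpha_*q$ genes and $d=r\alpha_*=a^3+1$ that has the properties in Proposition 2. Give every edge the coefficient $1/r$, and retain any $p$ of the genes. Deleting genes preserves (C2), (C4), and (C5), and the sequence remains locally tree-like. Theorem 3 applies with $\bar\theta=1/2$, $W=C$, and $t=2$. ∎
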